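\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Nonnegative approximate controllability of a one-dimensional quasilinear parabolic equation by one sweep of a multiplicative control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of L.~Liu's approximate controllability theorem for the Dirichlet problem $y_t-(a(y)y_x)_x=uy\chi_{\omega(t)}$ on $(0,1)$. Here $a\in C^2$ has a positive lower bound and bounded derivatives, and $\omega(t)$ is an interval of fixed length whose position is chosen together with $u$. Every nonnegative, nonzero, compatible initial state of class $C^{2+\sigma/2}$ can be steered, in any prescribed time, arbitrarily close in $L^2$ to any nonnegative target. The initial state need not be small. The control is a smooth bump that crosses the domain once, just before the final time, and its effect is computed by a single energy estimate for the nonlinear equation.
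\end{abstract}

\noindent{\bf Keywords: Quasilinear parabolic equation, Approximate controllability, Multiplicative control, Mobile support}

\section{Introduction and main result}\label{sec1}

Sign conditions restrict the states to which a parabolic equation can be steered. For additive controls, a nonnegativity constraint may force a positive waiting time. This was shown for the heat equation in \cite{LTZ}, and the semilinear and quasilinear cases were taken up in \cite{PZ} and \cite{NC}. For multiplicative controls the restriction comes from the equation itself, since a nonnegative state stays nonnegative. The natural goal is then to approximate every nonnegative target.

The author of \cite{Kh} reached this goal for semilinear equations, using controls that act on the whole domain. In \cite{FK} it was reached for the one-dimensional heat equation with controls confined to a moving subinterval, and a fixed subinterval was shown to be insufficient. Recently, Liu \cite{Liu} treated moving supports for quasilinear equations with small, regular initial data. We give a shorter proof of the main theorem of \cite{Liu}, which also removes the smallness assumption.

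Fix $T>0$ and put $Q_T=(0,1)\times(0,T)$. The system under study is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-(a(y)y_x)_x=u(x,t)\,y\,\chi_{\omega(t)}(x) &\text{in } Q_T,\\[1mm]
y(0,t)=y(1,t)=0 &\text{in } (0,T),\\[1mm]
y(x,0)=y_0(x) &\text{in } (0,1),
\end{array}\right.
\end{equation}
where, as in \cite{Liu},
\begin{equation}\label{hyp}
a\in C^2(\mathbb R),\qquad \inf_{\mathbb R}a>0,\qquad \sup_{\mathbb R}\,(|a'|+|a''|)<\infty .
\end{equation}
The control region is $\omega(t)=(r(t),r(t)+l)$, with $l\in(0,1)$ given. Its position $r$ is part of the control, as in \cite{FK} and \cite[Sections 4--5]{Liu}. It is chosen in the set $PC[0,T]$ of piecewise constant maps $[0,T]\to[0,1-l]$ with finitely many jumps.

We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and $L^2_+(0,1)$ for the cone of nonnegative functions in that space. The first order compatibility condition for \eqref{sys} reads
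\begin{equation}\label{comp}
y_0=0\quad\text{and}\quad (a(y_0)y_0')'=0\qquad\text{at } x=0 \text{ and } x=1 .
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{hyp}. Let $T>0$, $\epsilon>0$, $l,\sigma\in(0,1)$ and $y_d\in L^2_+(0,1)$. Let $y_0\in C^{2+\frac\sigma2}([0,1])$ satisfy \eqref{comp}, with $y_0\ge0$ and $y_0\not\equiv0$. Then there are $u\in C_c^\infty(Q_T)$ and a nondecreasing $r\in PC[0,T]$ such that $\supp u(\cdot,t)\subset\omega(t)$ for all $t$, and the classical solution $y\in C^{2+\frac\sigma2,1+\frac\sigma4}(\overline{Q_T})$ of \eqref{sys} satisfies
\begin{equation}\label{goal}
\|y(\cdot,T)-y_d\|<\epsilon .
\end{equation}
\end{theorem}

\begin{remark}
Theorem 1.2 of \cite{Liu} assumes in addition that $|y_0|_{C^{2+\sigma/2}}\le\gamma$ for a suitable $\gamma>0$, and asks only for $u\in C^{\frac\sigma2,\frac\sigma4}(\overline{Q_T})$. Theorem \ref{main} gives it with arbitrary $\gamma$, once two slips in its statement are corrected.

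First, its conclusion is printed with $u(T)$ in place of $y(T)$; compare \cite[(5.2)]{Liu}. Second, it omits the hypothesis $y_0\not\equiv0$, which appears in the linear result \cite[Theorem 4.1]{Liu} on which it rests. If $y_0\equiv0$, the inequality $\frac{d}{dt}\|y\|^2\le2\sup|u|\,\|y\|^2$ gives $y\equiv0$ for every bounded control. In that case \eqref{goal} holds if and only if $\|y_d\|<\epsilon$.

The abstract and introduction of \cite{Liu} also speak of reaching zero exactly. That is not part of its theorem, and we do not claim it.
\end{remark}

The argument in \cite{Liu} begins with a linearized equation. Nonnegative additive controls are obtained from the Hahn--Banach theorem and converted into multiplicative ones following \cite{FK}. The state is damped on one subinterval after another, with the help of an estimate for $y_t$ and a Bernstein estimate at the boundary. Schauder estimates and Kakutani's theorem are then used to return to \eqref{sys}.

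None of these steps is needed here. Over a short time a large control dominates the diffusion, so the state is essentially multiplied by $\exp\int u\,dt$. This factor does not depend on when each point is visited. A narrow bump that travels quickly across $(0,1)$ therefore has the same effect as a control acting everywhere at once.

The short-time multiplication principle is known. For semilinear equations, the static control given by the logarithm of the ratio of target to initial state, divided by the duration, is used in \cite{CFK} and \cite[Theorem 1.4]{Fl}; see \cite{Ou} for related results with a fixed local support. An energy comparison with the solution of the equation without diffusion appears in \cite[Proposition 2.3]{DPU}, which builds on \cite{DN}. The linear, uncontrolled case of our estimate is \cite[Lemma 3.1]{Liu}. What we add is the travelling control \eqref{control}, and the observation that in the $L^2$ comparison the quasilinear term is handled by completing a square.

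Section \ref{sec2} records the two textbook results on which we rely, classical solvability and the maximum principle. In Section \ref{sec3} we define the control and compute its effect. Theorem \ref{main} is deduced in Section \ref{sec4}.

\section{Solvability and positivity for system \eqref{sys}}\label{sec2}

In this section the control is prescribed. From now on, $a$, $\sigma$ and $y_0$ are as in Theorem \ref{main}. When $\supp u(\cdot,t)\subset\omega(t)$ for all $t$, system \eqref{sys} becomes
\begin{equation}\label{full}
y_t-(a(y)y_x)_x=uy\ \text{ in } Q_T,\qquad y(0,t)=y(1,t)=0,\qquad y(\cdot,0)=y_0 .
\end{equation}

\begin{lemma}[Solvability; {\cite[Ch.~V, Theorem 6.1]{LSU}}]\label{exist}
For each $u\in C_c^\infty(Q_T)$, problem \eqref{full} has a solution $y\in C^{2+\frac\sigma2,1+\frac\sigma4}(\overline{Q_T})$.
\end{lemma}

This is the cited theorem for the flux $A(y,p)=a(y)p$ and the lower order term $B(x,t,y)=-u(x,t)y$. Its structure conditions hold because $yB\ge-\sup|u|\,y^2$ and, for $y$ in any bounded set,
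\[
0<\inf a\le A_p\le\mu,\qquad (|A|+|A_y|)(1+|p|)+|B|\le\mu(1+|p|)^2
\]
with some constant $\mu$. The functions $A$, $A_p$, $A_y$ and $B$ are of class $C^1$, and the required compatibility is \eqref{comp}. We shall need no information on how the H\"older norm of $y$ depends on $u$.

\begin{lemma}[Maximum principle; \cite{Ni}, {\cite[Ch.~2]{Fr}}]\label{mp}
Let $\tau>0$, and let $b_0,b_1,b_2$ be continuous on $\overline{Q_\tau}$ with $b_2>0$. Suppose that $v\in C^{2,1}(\overline{Q_\tau})$ solves $v_t=b_2v_{xx}+b_1v_x+b_0v$, vanishes at $x=0$ and $x=1$, and satisfies $v(\cdot,0)\ge0$. Then $v\ge0$. If also $v(\cdot,0)\not\equiv0$, then $v(\cdot,\tau)>0$ in $(0,1)$.
\end{lemma}

Classical solutions of \eqref{full} are unique on each time interval $[0,\tau]$. Indeed, since $a\in C^2$, the difference $v=y_1-y_2$ of two solutions solves an equation as in Lemma \ref{mp}, with $b_2=a(y_1)$ and $b_1=a'(y_1)(y_1+y_2)_x$. The lemma then applies to both $v$ and $-v$.

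Let $\tilde y$ be the solution of \eqref{full} with $u=0$, and let $f=\tilde y(\cdot,T)$ be its final state. Lemma \ref{mp}, with $b_2=a(\tilde y)$, $b_1=a'(\tilde y)\tilde y_x$ and $b_0=0$, gives the last of the following properties:
\begin{equation}\label{f}
f\in C^2([0,1]),\qquad f(0)=f(1)=0,\qquad f>0\ \text{ in } (0,1).
\end{equation}

\section{Multiplication of the final state by a mobile control}\label{sec3}

This section shows that one fast sweep changes the final state from $f$ to nearly $e^\varphi f$, for any given $\varphi\in C_c^\infty(0,1)$.

Fix $\rho\in C_c^\infty(\mathbb R)$ with $\supp\rho\subset(0,l/2)$ and $\int_{\mathbb R}\rho=1$. For a speed $k>2/T$, define
\begin{equation}\label{control}
u_k(x,t)=k\,\varphi(x)\,\rho\big(x-s(t)\big),\qquad s(t)=1-k(T-t).
\end{equation}
Put $t_k=T-2/k>0$, so that $s(t_k)=-1$ and $s(T)=1$. On the support of $u_k$ we have $-1<s(t)<1$. Hence $u_k\in C_c^\infty((0,1)\times(t_k,T))$.

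\begin{proposition}\label{sweep}
Let $y_k$ be the solution of \eqref{full} with $u=u_k$.
\begin{enumerate}
\item[(i)] There is a nondecreasing $r\in PC[0,T]$, depending on $k$, such that $\supp u_k(\cdot,t)\subset(r(t),r(t)+l)$ for all $t\in[0,T]$.
\item[(ii)] There is a constant $C$, independent of $k$, such that
\[
\|y_k(\cdot,T)-e^\varphi f\|^2\le C/k .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{sweep}]
(i) Let $q(t)$ be the largest integer multiple of $l/2$ not exceeding $s(t)$, and let $r(t)$ be the point of $[0,1-l]$ nearest to $q(t)$. Then $r$ is nondecreasing, belongs to $PC[0,T]$, and at each time $t$
\[
\supp u_k(\cdot,t)\subset(0,1)\cap(s,s+l/2)\subset(0,1)\cap(q,q+l)\subset(r,r+l).
\]

(ii) We write $y=y_k$, and denote by $C$ and $C_0$ positive constants independent of $k$. Set
\[
z(x,t)=f(x)\exp\big(\varphi(x)H(x-s(t))\big),\qquad H(\xi)=\int_\xi^\infty\rho(\eta)\,d\eta .
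\]
We have $H'=-\rho$ and $s'=k$. Also $H=1$ on $(-\infty,0]$ and $H=0$ on $[1,\infty)$. Therefore
\[
z_t=u_kz,\qquad z(\cdot,t_k)=f,\qquad z(\cdot,T)=e^\varphi f .
\]
The speed $k$ enters $z$ only through the shift $s(t)$, and $H$, $H'$ are bounded on $\mathbb R$. Thus
\begin{equation}\label{bounds}
|z|+|z_x|\le C,\qquad |u_k|\le Ck .
\end{equation}

The error $w=y-z$ vanishes at $x=0$ and $x=1$, and solves
\[
w_t=\big(a(y)(w_x+z_x)\big)_x+u_kw .
\]
Let $E(t)=\|w(\cdot,t)\|^2$. We multiply by $w$ and integrate by parts. Since $a>0$ and $-(w_x^2+z_xw_x)\le z_x^2/4$, we obtain
\begin{align*}
\frac12E'&=-\int_0^1a(y)\,(w_x^2+z_xw_x)\,dx+\int_0^1u_kw^2\,dx\\
&\le\frac14\int_0^1a(y)\,z_x^2\,dx+CkE .
\end{align*}
By \eqref{hyp} and \eqref{bounds},
\[
a(y)\le a(0)+\sup|a'|\,(|z|+|w|)\le C(1+w^2).
\]
Using $|z_x|\le C$ and $k>2/T$, we arrive at $E'\le C_0(1+kE)$, that is,
\[
(1+kE)'\le C_0k\,(1+kE).
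\]
The interval $[t_k,T]$ has length $2/k$, so
\begin{equation}\label{gronwall}
1+kE(T)\le e^{2C_0}\big(1+kE(t_k)\big).
\end{equation}

Up to time $t_k$ the control vanishes, and so $y=\tilde y$ there by uniqueness. Hence
\[
E(t_k)=\|\tilde y(\cdot,t_k)-\tilde y(\cdot,T)\|^2\le\frac4{k^2}\max_{\overline{Q_T}}|\tilde y_t|^2 .
\]
The right-hand side of \eqref{gronwall} is therefore bounded for $k>2/T$. This gives $E(T)\le C/k$, which is (ii).
\end{proof}

\section{Approximate controllability of system \eqref{sys}}\label{sec4}

It remains to choose the profile $\varphi$ and then the speed $k$.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1. The profile.} Since $y_d\ge0$, there is a strictly positive $g\in C([0,1])$ with $\|g-y_d\|<\epsilon/2$. Let $\zeta\in C_c(0,1)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $[\delta,1-\delta]$, where $0<\delta<1/2$. By \eqref{f}, the function
\[
\psi=\zeta\log(g/f)
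\]
belongs to $C_c(0,1)$. At each point of $(0,1)$, the value of $e^\psi f=g^\zeta f^{1-\zeta}$ lies between those of $f$ and $g$, and $e^\psi f=g$ on $[\delta,1-\delta]$. Consequently
\[
\|e^\psi f-g\|\le\sqrt{2\delta}\,\max_{[0,1]}|f-g|<\epsilon/2
\]
for small $\delta$, and then $\|e^\psi f-y_d\|<\epsilon$. The mollifications of $\psi$ converge to it uniformly. One of them is therefore a function $\varphi\in C_c^\infty(0,1)$ with
\begin{equation}\label{close}
\|e^\varphi f-y_d\|<\epsilon .
\end{equation}

\emph{Step 2. The speed.} With this $\varphi$, take $u_k$ from \eqref{control} and $r$ from Proposition \ref{sweep}(i). Then $u_k\chi_{\omega(t)}=u_k$, so $y_k$ is the classical solution of \eqref{sys}, with the regularity given by Lemma \ref{exist}. By Proposition \ref{sweep}(ii) and \eqref{close},
\[
\|y_k(\cdot,T)-y_d\|\le\sqrt{C/k}+\|e^\varphi f-y_d\|<\epsilon
\]
once $k$ is large enough.
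\end{proof}

\end{document}
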